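# One Point per Class Suffices but Is Hard to Find: Sharp Computational Limits of Dataset Distillation for Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation replaces a training set by a few synthetic points that lead to the same model. For kernel ridge regression with $p$ random Fourier features, $d$-dimensional inputs and $k$ classes, Chen, Huang and Weng gave an efficient construction with one point per class when $p\le d$. We show that for larger $p$, existence and efficient computation separate.

For every $p$ and every accuracy, $k$ points suffice for every dataset. At inverse-polynomial accuracy, they need word length $\Theta((p/d)\log p)$ when $d+k=o(p)$. Under the learning with errors assumption, however, polynomial-time algorithms reach one point per class only at word length $p^{2-o(1)}/d$, and lattice reduction attains this exponent. At word length at most $d^{1-\delta}$, they need nearly $kp/(d+k)$ points, and we give an algorithm that uses $(k+1)\lceil p/d\rceil$.

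The lower bounds hold for typical features and for every well-conditioned dataset with slightly noisy labels. The gap disappears for a distiller that samples the features together with a secret key. Finally, for ReLU features, the smallest distilled size is hard to approximate within a factor $p^{1-\delta}$.

## 1 Introduction

Training on large datasets is expensive, and dataset distillation [27] seeks a small synthetic substitute. Several successful methods, including KIP [21] and RFAD [17], optimize the synthetic points for a kernel ridge regression (KRR) learner. When such a method stalls at a given size, there are two possible explanations. A better distilled set may not exist, or it may exist and be too hard to find.

Existing theory addresses the first explanation. Izzo and Zou [14] show that exact recovery with the Gaussian kernel can require all $n$ training points. Maalouf et al. [18] pass to $p$ random Fourier features (RFF) and use $p$ points. Chen, Huang and Weng [7] show that $k$ points suffice for surjective feature maps, and compute them in closed form. For RFF their construction needs $p\le d$, although a good kernel approximation usually needs many more features than input dimensions.

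This paper asks whether one point per class remains possible, and remains efficiently computable, when $p>d$. We find that *it is always possible, but the restriction $p\le d$ marks a computational threshold*. Table 1 compares the results.

**Table 1:** Distillation with $p$ random Fourier features. Our rows assume accuracy $p^{-c}$ for a large constant $c$, and $d+k=o(p)$. The word length $B$ is defined in Sec. 3.1. The constants $\delta,\eta>0$ are arbitrarily small. "Hard" is conditional on learning with errors (LWE).

| | Number of points | Regime | Status |
|---|---|---|---|
| Maalouf et al. [18] | $p$ | any $p$ | explicit |
| Chen et al. [7] | $k$ | $p\le d$ | explicit |
| Theorem 4.1, Proposition 5.1 | $k$ | threshold $B=\Theta(\frac pd\log p)$ | exists; efficient with a key |
| Theorem 4.1 | $k$ | $B=O(p^2/d)$ | efficient |
| Corollary 5.1.1 | $k$ | $B\le p^{2-\delta}/d$ | hard |
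| Theorem 4.2 | $(k+1)\lceil p/d\rceil$ | $B=O(\frac pd\log p)$ | efficient |
| Corollary 5.1.1 | $(1-\eta)\frac{kp}{d+k}$ | $B\le d^{1-\delta}$, $d\ge p^{\Omega(1)}$ | hard |

The contributions are the following.

- In Sec. 4.1, we construct distilled sets with one point per class for every $p$. In Sec. 4.2, we give an algorithm with $(k+1)\lceil p/d\rceil$ points that uses only linear algebra.
- In Sec. 5, we prove the main result, a lower bound against all polynomial-time distillers. It shows that the size in Sec. 4.2 is asymptotically optimal for efficient algorithms, including the leading constant, when $1\ll k\ll d\ll p$. The true optimum can be smaller by a factor of almost $d$.
- In Sec. 6, we deduce that the KIP loss cannot be efficiently minimized in this regime. We also exhibit a gap for ReLU features in which the optimal points have unit norm.

## 2 Related works

**Theory of dataset distillation.** Besides [7, 14, 18], Nguyen et al. [21] analyze the convergence of KIP for the linear kernel. Gupta et al. [12] bound distilled sizes for linear regression, and Kinoshita et al. [15] treat two-layer networks on tasks with low-dimensional structure. Ghazi et al. [8] prove cryptographic hardness for private coresets, where the difficulty comes from privacy. We are not aware of an earlier computational threshold for distillation with random features.

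**Fitting and memorization.** That a sinusoid with one unbounded parameter can fit arbitrarily many values goes back to Kronecker's approximation theorem; see also [23]. Theorem 4.1 gives a quantitative and algorithmic form of this principle. Theorem 4.2 uses the linearization idea from memorization results for two-layer networks [6, 19].

**Lattice problems in learning.** Continuous LWE [5, 13] gives hardness of learning planted periodic neurons [25] and planted ReLU networks [16]. Sec. 6.2 adapts those reductions. Our main theorem has no planted solution. In this respect the closest work is that of Vafa and Vaikuntanathan [26] on symmetric perceptrons and number partitioning; see also [3]. Their reduction turns a solution into a short lattice vector. A distilled set combines several points nonlinearly with real labels, and we use a different argument.

We borrow three cryptographic ideas: gadget trapdoors [20], replacing a random matrix by a lossy LWE matrix [10], and trading dimension against modulus [4]. Goldwasser et al. [11] previously hid a key in random Fourier features, in order to plant a backdoor.

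## 3 Preliminaries

### 3.1 Dataset Distillation for KRR

We follow the notation of [7]. The original data are $\mathbf X\in\mathbb R^{d\times n}$ and $\mathbf Y\in\mathbb R^{k\times n}$. The original model $\mathbf W\in\mathbb R^{k\times p}$ minimizes $\|\mathbf W\phi(\mathbf X)-\mathbf Y\|_F^2+\lambda\|\mathbf W\|_F^2$. We scale the labels so that $\|\mathbf W\|_F\le1$.

A distilled set of size $m$ consists of $\mathbf X_S\in\mathbb R^{d\times m}$, $\mathbf Y_S\in\mathbb R^{k\times m}$ and a ridge $\lambda_S\ge0$. With $\mathbf K_S=\phi(\mathbf X_S)^\top\phi(\mathbf X_S)$, it produces the model

$$\mathbf W_S=\boldsymbol\alpha\,\phi(\mathbf X_S)^\top,\qquad \boldsymbol\alpha=\mathbf Y_S(\mathbf K_S+\lambda_S\mathbf I)^{-1}.$$

Any desired $\boldsymbol\alpha$ is obtained from the labels $\mathbf Y_S=\boldsymbol\alpha(\mathbf K_S+\lambda_S\mathbf I)$.

**Definition 3.1.** A distilled set is *$\varepsilon$-accurate* if $\|\mathbf W_S-\mathbf W\|_F\le\varepsilon$. It has *word length $B$* if $\lambda_S$ and all entries of $\mathbf X_S,\mathbf Y_S$ are at most $2^B$ in absolute value, and $\mathbf K_S+\lambda_S\mathbf I\succeq2^{-B}\mathbf I$.

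The definition limits magnitudes only. Our lower bounds allow arbitrarily fine precision.

### 3.2 Random Fourier Features

Except in Sec. 6.2, the feature map is

$$\phi(\boldsymbol x)=\sqrt{2/p}\,\big[\cos2\pi(\boldsymbol a_i^\top\boldsymbol x+b_i)\big]_{i=1}^p .$$

The frequencies $\boldsymbol a_i$ are drawn from the kernel's spectral density $\rho$, and the $b_i$ are uniform on $[0,1)$, all independently.

We assume that $\rho$ is $C^1$, can be sampled in polynomial time, and satisfies

$$\int\|\nabla\rho\|_2\le\Lambda,\qquad \mathbb E\|\boldsymbol a\|_2^{1/2}\le\Lambda,\qquad 1\le\Lambda\le p^{c_0}$$

for a constant $c_0$. This covers Gaussian and Laplace kernels with any bandwidth between $1/\mathrm{poly}(p)$ and $\mathrm{poly}(p)$.

All asymptotics are as $p\to\infty$, with $1\le d,k\le p$, $0<\varepsilon\le1/4$, and $B,\log(1/\varepsilon)\le\mathrm{poly}(p)$. Logarithms are in base 2. The constant $C$ depends only on $c_0$.

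### 3.3 Computational Model

Algorithms read polynomially many binary digits of their real inputs. Sampling and numerical steps are carried out to polynomially many digits. In our constructions, rounding errors are absorbed by halving $\varepsilon$.

Let $\chi$ be $\mathcal N(0,\ell)$ rounded to the nearest integer, and let $\boldsymbol s\sim\chi^\ell$. An LWE sample is $(\boldsymbol v,\boldsymbol s^\top\boldsymbol v+e\bmod Q)$, where $\boldsymbol v$ is uniform in $\mathbb Z_Q^\ell$ and $e\sim\chi$. We say that $\mathrm{LWE}(\ell,Q)$ is *hard* if circuits of size $\mathrm{poly}(\ell)$ have negligible advantage in distinguishing polynomially many such samples from uniform ones.

**Assumption 3.1.** For every fixed $\delta>0$, $\mathrm{LWE}(\ell,Q)$ is hard whenever $Q$ is a power of two with $\log Q\le\ell^{1-\delta}$.

By [1, 22, 24], a violation would give polynomial-size quantum circuits that approximate worst-case lattice problems within $Q\cdot\mathrm{poly}(\ell)$. Known efficient algorithms reach only $2^{\ell^{1-o(1)}}$. We indicate where a polynomial modulus $Q$ suffices.

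## 4 Dataset Distillation for Random Fourier Features

The results in this section are unconditional.

### 4.1 One Point per Class

Put

$$B_0=C\,\frac pd\log\frac p\varepsilon,\qquad B_1=C\,\frac pd\Big(p+\log\frac1\varepsilon\Big).$$

**Theorem 4.1.** *Fix any $\lambda_S\in[0,1]$.*

1. *With probability $1-O(1/p)$ over the features, every $\mathbf W$ has an $\varepsilon$-accurate distilled set with $m=k$ and word length $B_0$.*
2. *A polynomial-time sampler outputs features and a key, such that the features are within total variation $O(1/p)$ of genuine RFF. Given the key, a set as in part 1 can be computed in polynomial time for every $\mathbf W$.*
3. *With probability $1-O(1/p)$ over the features, a polynomial-time algorithm with no key computes, for every $\mathbf W$, an $\varepsilon$-accurate distilled set with $m=k$ and word length $B_1$.*

*Proof sketch.* The low-order base-$Q$ digits of the frequencies form an almost uniform matrix $\mathbf D$ over $\mathbb Z_Q$. Inputs of different magnitudes read different columns of $\mathbf D$. Prescribing all $p$ phases therefore reduces to finding a short integer solution of $\mathbf D\boldsymbol z\equiv\boldsymbol y\pmod Q$. A trapdoor finds one directly, and lattice reduction finds one when $Q$ is exponentially large. We choose the $k$ feature vectors to span approximately the row space of $\mathbf W$. See Algorithm 1 and Appendix A.2. □

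**Discussion.** The size $k$ is optimal whenever the $k$-th singular value of $\mathbf W$ exceeds $\varepsilon$. The labels can also be taken to be scaled one-hot vectors (Remark A.1). The key is drawn before any data are seen, so the features carry no information about $\mathbf W$.

The points lie far outside the range of the data and use the periodicity of the finite feature map. Sec. 5 shows that, without the key and below an exponential scale, efficient algorithms gain almost nothing from this freedom.

### 4.2 Distillation by Linear Algebra

**Theorem 4.2.** *With probability $1-O(1/p)$ over the features, a polynomial-time algorithm computes, for every $\mathbf W$ and every $\lambda_S\in[2^{-B_0},1]$, an $\varepsilon$-accurate distilled set of word length $B_0$ and size*

$$m=(k+1)\lceil p/d\rceil .$$

*If $p\le d^2$, all entries of $\mathbf X_S$ and $\mathbf Y_S$ are at most $\mathrm{poly}(p)/\varepsilon$ in absolute value.*

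*Proof sketch.* The derivatives of $\phi$ at $\lceil p/d\rceil$ suitable base points span $\mathbb R^p$ with polynomial condition number. Each class uses one slightly displaced copy of each base point, and all classes share the base points. See Appendix A.3. □

## 5 Computational Limits of Dataset Distillation

### 5.1 A General Lower Bound

Some models, such as $\mathbf W=0$, are trivial to distill. Our lower bound needs only that the model is slightly random.

**Definition 5.1.** A *source* is a randomized polynomial-size circuit that receives the features. It either aborts or outputs a model $\mathbf W$ with $\|\mathbf W\|_F\le1$, together with side information such as the training set. For $\kappa\ge1$, the source is *$\kappa$-spread* if, for every value of the features, each Frobenius ball of radius $t\ge\varepsilon$ contains the output with probability at most $(\kappa t)^{kp}$.

**Example 5.1 (Random model).** A uniform $\mathbf W$ in the unit ball has $\kappa=O(1)$.

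**Example 5.2 (Any dataset with label noise).** Fix any $(\mathbf X,\mathbf Y_0)$ of polynomial description length, with $n,\lambda,\|\mathbf Y_0\|_F\le\mathrm{poly}(p)$. Obtain $\mathbf Y$ by adding independent Gaussian noise of variance $1/\mathrm{poly}(p)$ to each entry. Abort unless the $p$-th singular value of $\phi(\mathbf X)$ is certified to exceed a fixed $\sigma_0=1/\mathrm{poly}(p)$.

The linear map from a row of $\mathbf Y$ to the corresponding row of $\mathbf W$ then has $p$ singular values of the form $s/(s^2+\lambda)$, with $\sigma_0\le s\le\sqrt{2n}$. So $\mathbf W$ is Gaussian with covariance at least $\mathbf I/\mathrm{poly}(p)$. Its norm is polynomial except with negligible probability, in which case we abort. Rescaling the labels by a fixed polynomial gives $\kappa=\mathrm{poly}(p)$.

A distiller receives the features and the entire output of the source.

**Theorem 5.1.** *Suppose $\mathrm{LWE}(\ell,Q)$ is hard, where $p^{\Omega(1)}\le\ell\le p$ and $Q$ is a power of two with $2\le Q\le2^\ell$. Put*

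$$T=\left\lceil\frac{3B+\log(36p^3/\varepsilon)}{\log Q}\right\rceil,\qquad r=\ell+dT,$$

*and suppose*

$$1\le m\le\frac{kp}{k+r}\cdot\frac{\log\big(1/(12\kappa\varepsilon)\big)}{\log(p^C/\varepsilon)}.\tag{1}$$

*Then, for every $\kappa$-spread source, every polynomial-time distiller outputs an $\varepsilon$-accurate distilled set of word length $B$ and size at most $m$ with probability only $O(1/p)$.*

*Proof sketch.* Replace $T$ base-$Q$ digits of every frequency coordinate by LWE samples, using one secret per feature. Success can be checked efficiently, so the distiller's success probability barely changes.

After the carries between digits are accounted for, the new frequencies are close to small integer combinations of only $r$ vectors. On the entire cube $[-2^B,2^B]^d$, the feature map is then close to a trigonometric polynomial of polynomial degree in $r$ variables. Each labeled point therefore has only $k+r$ effective parameters. A count of sign patterns shows that almost no model has a small distilled set for these features. See Appendix B. □

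### 5.2 Sharp Thresholds

In this subsection, fix $\eta,\delta\in(0,1)$ and a source with $\kappa\le p^{c_1}$. Let $\varepsilon=p^{-c}$, where $c$ is any sufficiently large constant in terms of $\eta,c_0,c_1$.

**Corollary 5.1.1.** *Under Assumption 3.1, every polynomial-time distiller succeeds with probability $O(1/p)$ in each of the following cases.*

1. *$d\ge p^{\Omega(1)}$, $B\le d^{1-\delta}$ and $m\le(1-\eta)\dfrac{kp}{d+k}$. If $B=O(\log p)$, hardness for polynomial moduli suffices.*
2. *$p\ge(1+\eta)(d+k)$, $B\le p^{2-\delta}/d$ and $m=k$.*

The word length in Theorem 4.1(1) is also optimal up to a constant, with no computational assumption.

**Proposition 5.1.** *If $d+k=o(p)$ and $B\le\frac{p}{6d}\log p$, then the probability that the source outputs a model having an $\varepsilon$-accurate distilled set of size $k$ and word length $B$ is $O(1/p)$.*

**Discussion.** These results give three thresholds.

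*Number of points.* Suppose $1\ll k\ll d\ll p$ and $B_0\le B\le d^{1-\delta}$. Then $k$ points suffice, but the best size reachable in polynomial time lies between $(1-\eta-o(1))kp/d$ and $(1+o(1))kp/d$. For $p=d^{2-2\delta}$ with $\delta<1/2$, the gap is of order $d^{1-2\delta}$.

*Word length.* For $d+k=o(p)$, one point per class becomes possible when $dB$ is of order $p\log p$. It becomes efficiently computable when $dB=p^{2-o(1)}$.

*Number of features.* Suppose $k=o(d)$ and $B\le d^{1-\delta}$. The closed-form solution of [7] applies for $p\le d$. At $p=(1+2\eta)d$, no polynomial-time method reaches one point per class.

## 6 Applications

### 6.1 Hardness of Minimizing the KIP Loss

KIP-type methods minimize $\mathcal L=\|\mathbf W_S\phi(\mathbf X)-\mathbf Y\|_F^2$. Let $\mathcal L^*$ be the least-squares loss over all linear models on these features.

**Corollary 6.1.** *Suppose Assumption 3.1 holds. Take the source of Example 5.2 with $\lambda=0$, and let $p\le d^{2-2\delta}$ and $B=d^{1-\delta}$. For every $\eta\in(0,1)$ there is a constant $c'$ such that, except with probability $O(1/p)$, either the source aborts or both of the following hold.*

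1. *Some $k$ points of word length $B$ achieve $\mathcal L\le\mathcal L^*+p^{-c'}$.*
2. *A given polynomial-time algorithm fails to achieve this loss with word length $B$ and $m\le(1-\eta)kp/(d+k)$.*

In this regime, no change of optimizer or initialization can give a polynomial-time guarantee of reaching the global minimum.

### 6.2 ReLU Features and Unit-norm Points

The gap above occurs for almost every model, but it relies on periodic features and large inputs. For specially chosen models, neither is needed.

Let $\phi(\boldsymbol x)=[\sigma(\boldsymbol a_i^\top\boldsymbol x)]_{i=1}^p$, where $\boldsymbol a_i\sim\mathcal N(0,\mathbf I_d)$ and $\sigma(t)=\max(t,\gamma t)$ for a fixed $\gamma\in[0,1)$. This is a wide version of the LeakyReLU feature map used in the experiments of [7]. Here we measure relative error.

**Theorem 6.2.** *Suppose LWE is hard for polynomial moduli. Fix $\delta\in(0,1)$, and let $k=1$ and $p^\delta\le d\le p$. There is a polynomial-time procedure that, given the features, samples a model $\boldsymbol w$ such that, with probability $1-o(1)$:*

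1. *Some distilled set of at most $p^\delta$ unit-norm points and word length $O(\log p)$ satisfies $\|\boldsymbol w_S-\boldsymbol w\|_2=o(\|\boldsymbol w\|_2)$.*
2. *A given polynomial-time algorithm fails to find a distilled set of polynomial word length with $\|\boldsymbol w_S-\boldsymbol w\|_2\le\frac12\|\boldsymbol w\|_2$ and $m\le c_2p/(d\log p)$. Here $c_2>0$ is an absolute constant.*

Taking $d=\lceil p^\delta\rceil$ shows that no efficient distiller is guaranteed to come within a factor $p^{1-3\delta}$ of the optimal size, even at constant accuracy.

## 7 Conclusion and Future Works

For random Fourier features, one point per class always suffices to any accuracy. Under LWE, the parameter count $kp/(d+k)$ nevertheless determines what efficient algorithms can achieve at word lengths from $B_0$ up to $d^{1-\delta}$. The results are asymptotic, and we report no experiments.

Three questions remain open. For $d\ll B\ll p^2/d$, our bounds on the efficiently reachable size do not match. At constant accuracy, (1) loses a factor $\log p$. Finally, we do not know whether comparable gaps occur for deep random networks or trained feature maps.

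## References

[1] B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

[2] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.

[3] M. Benedetti et al. Are neural networks collision resistant? arXiv:2509.20262, 2025.

[4] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

[5] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.

[6] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

[7] Y. Chen, W. Huang, T.-W. Weng. Provable and efficient dataset distillation for kernel ridge regression. *NeurIPS*, 2024.

[8] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.

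[9] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[10] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. *ICS*, 2010.

[11] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.

[12] A. Gupta, R. Saket, A. Raghuveer. Algorithmic guarantees for distilling supervised and offline RL datasets. arXiv:2512.00536, 2025.

[13] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

[14] Z. Izzo, J. Zou. A theoretical study of dataset distillation. *NeurIPS Workshop on Mathematics of Modern Machine Learning*, 2023.

[15] Y. Kinoshita, N. Nishikawa, T. Toyoizumi. Dataset distillation efficiently encodes low-dimensional representations from gradient-based learning of non-linear tasks. arXiv:2603.14830, 2026.

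[16] S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477, 2024.

[17] N. Loo, R. Hasani, A. Amini, D. Rus. Efficient dataset distillation using random feature approximation. *NeurIPS*, 2022.

[18] A. Maalouf, M. Tukan, N. Loo, R. Hasani, M. Lechner, D. Rus. On the size and approximation error of distilled sets. arXiv:2305.14113, 2023.

[19] L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

[20] D. Micciancio, C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.

[21] T. Nguyen, Z. Chen, J. Lee. Dataset meta-learning from kernel ridge-regression. arXiv:2011.00050, 2020.

[22] C. Peikert, O. Regev, N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*, 2017.

[23] S. Piantadosi. One parameter is always enough. *AIP Advances*, 2018.

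[24] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

[25] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[26] N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.

[27] T. Wang, J.-Y. Zhu, A. Torralba, A. Efros. Dataset distillation. arXiv:1811.10959, 2018.

[28] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

[29] P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT*, 1973.

# Appendices

**Algorithm 1: One point per class.** The digit matrix $\mathbf D$ and the map $\boldsymbol x(\cdot)$ are defined in Appendix A.1.

1. Compute $\mathbf V\in\mathbb R^{p\times k}$ with orthonormal columns and $\mathbf W\mathbf V\mathbf V^\top=\mathbf W$.
2. For each column $\boldsymbol v$ of $\mathbf V$:
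   - Let $y_i$ be the integer nearest to $Q\big(\frac{\arccos v_i}{2\pi}-b_i\big)$, for $i=1,\dots,p$.
   - Find a short $\boldsymbol z$ with $\mathbf D\boldsymbol z\equiv\boldsymbol y\pmod Q$, using the key or lattice reduction.
   - Add $\boldsymbol x(\boldsymbol z)$ to $\mathbf X_S$.
3. Output $\mathbf X_S$ and $\mathbf Y_S=\sqrt{p/2}\,\mathbf W\mathbf V(\mathbf K_S+\lambda_S\mathbf I)$.

## A Proofs for the Constructions

### A.1 The Digits of the Frequencies

Let $h$ be the largest power of two not exceeding $1/(4p^8\Lambda)$. Write

$$\boldsymbol a_i=h(\boldsymbol q_i+\boldsymbol u_i),\qquad\boldsymbol q_i\in\mathbb Z^d,\quad\boldsymbol u_i\in[0,1)^d.$$

In the *flat model*, the $\boldsymbol q_i$ keep their law and the $\boldsymbol u_i$ are replaced by independent uniform vectors. Put $L=2\Lambda^2p^4$. Let $G_i$ be the event that the cell $h(\boldsymbol q_i+[0,1]^d)$ lies in the Euclidean ball of radius $L$ about the origin.

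**Lemma A.1.** *The flat model is within total variation $1/p$ of the genuine features, and $\Pr(G_i)\ge1-p^{-2}$. For every unit vector $\boldsymbol v$ and every $t>0$, $\Pr_{\boldsymbol a\sim\rho}(|\boldsymbol a^\top\boldsymbol v|\le t)\le2\Lambda t$.*

*Proof.* Let $E_c$ average a function over the grid intervals of length $h$ in coordinate $c$. On an interval, a function differs from its average by at most the integral of its absolute derivative. Hence $\|\rho-E_c\rho\|_1\le h\Lambda$. Each $E_c$ is an $L^1$ contraction, so $\|\rho-E_1\cdots E_d\rho\|_1\le dh\Lambda$. Summing over the $p$ frequencies proves the first claim.

Markov's inequality gives $\Pr(\|\boldsymbol a_i\|_2>\Lambda^2p^4)\le p^{-2}$. Cells have diameter less than 1, which proves the second claim.

On almost every line parallel to $\boldsymbol v$, the function $\rho$ is integrable, so its supremum on the line is at most the integral of $|\partial_{\boldsymbol v}\rho|$ along it. Integrating over these lines shows that $\boldsymbol a^\top\boldsymbol v$ has density at most $\Lambda$. □

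For a power of two $Q$, expand

$$u_{ic}=\sum_{t\ge1}D_{i,(c,t)}Q^{-t},\qquad D_{i,(c,t)}\in\{0,\dots,Q-1\}.$$

In the flat model these digits are independent and uniform. Number the pairs $(c,t)$ by $j=c+(t-1)d$, and define the inputs $\boldsymbol g_j=h^{-1}Q^{t-1}\boldsymbol e_c$. Then

$$\boldsymbol a_i^\top\boldsymbol g_j\in\frac{D_{ij}+[0,1]}{Q}+\mathbb Z.\tag{2}$$

Let $\mathbf D$ consist of the first $N$ columns of digits. For $\boldsymbol z\in\mathbb Z^N$, put $\boldsymbol x(\boldsymbol z)=\sum_jz_j\boldsymbol g_j$. By (2),

$$\operatorname{dist}\Big(\boldsymbol a_i^\top\boldsymbol x(\boldsymbol z)-\frac{(\mathbf D\boldsymbol z)_i}{Q},\,\mathbb Z\Big)\le\frac{\|\boldsymbol z\|_1}{Q},\qquad\|\boldsymbol x(\boldsymbol z)\|_\infty\le\frac{\|\boldsymbol z\|_1\,Q^{\lceil N/d\rceil-1}}{h}.\tag{3}$$

### A.2 One Point per Class

The next lemma is the trapdoor of [20] with a large gadget base. We include a proof for our parameters.

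**Lemma A.2.** *Let $\beta\ge4$ be a power of two, and let $Q=\beta^3$ and $N=7p$. One can efficiently sample a matrix $\mathbf D\in\mathbb Z_Q^{p\times N}$ and a key, with $\mathbf D$ within total variation $3p\,2^{-p/2}$ of uniform. For every $\boldsymbol y\in\mathbb Z_Q^p$, the key efficiently gives $\boldsymbol z\in\mathbb Z^N$ with $\mathbf D\boldsymbol z\equiv\boldsymbol y$ and $\|\boldsymbol z\|_1\le21p^2\beta^2$.*

*Proof.* Draw $\mathbf D_0\in\mathbb Z_Q^{p\times4p}$ and the key $\mathbf R\in\{0,\dots,\beta-1\}^{4p\times3p}$ uniformly. Put

$$\mathbf G=\mathbf I_p\otimes(1,\beta,\beta^2),\qquad\mathbf D=[\,\mathbf D_0\mid\mathbf G-\mathbf D_0\mathbf R\,]\bmod Q.$$

If $\boldsymbol w$ lists the base-$\beta$ digits of $\boldsymbol y$, then $\boldsymbol z=(\mathbf R\boldsymbol w;\boldsymbol w)$ satisfies $\mathbf D\boldsymbol z\equiv\mathbf G\boldsymbol w=\boldsymbol y$. Its $7p$ entries are at most $3p\beta^2$.

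For uniformity, let $\boldsymbol r,\boldsymbol r'$ be independent copies of a column of $\mathbf R$. Let $g$ be the greatest common divisor of $Q$ and the entries of $\boldsymbol r-\boldsymbol r'$. Given $\boldsymbol r,\boldsymbol r'$, the probability that $\mathbf D_0\boldsymbol r\equiv\mathbf D_0\boldsymbol r'$ is $(g/Q)^p$.

For $2^j\le\beta$ we have $\Pr(2^j\mid g)=2^{-4pj}$, and $\beta\mid g$ forces $\boldsymbol r=\boldsymbol r'$. Therefore

$$\mathbb E\,g^p\le1+\sum_{j\ge1}2^{-3pj}+Q^p\beta^{-4p}\le1+2^{-p}.$$

The quantity $\mathbb E\,g^p-1$ is the average over $\mathbf D_0$ of the $\chi^2$-divergence of $\mathbf D_0\boldsymbol r$ from uniform. By Cauchy–Schwarz, the average total variation distance is at most $2^{-p/2}$. The $3p$ columns are independent given $\mathbf D_0$, so the claim follows by summing. □

**Proof of Theorem 4.1.** Take $N=7p$. Suppose that step 2 of Algorithm 1 always finds a solution with

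$$\|\boldsymbol z\|_1+1\le\frac{\varepsilon Q}{2\pi p}.\tag{4}$$

By (3), $|\cos2\pi(\boldsymbol a_i^\top\boldsymbol x(\boldsymbol z)+b_i)-v_i|\le\varepsilon/p$ for every $i$. Thus

$$\phi(\mathbf X_S)=\sqrt{2/p}\,(\mathbf V+\mathbf E),\qquad\|\mathbf E\|_F\le\varepsilon.$$

The labels give $\boldsymbol\alpha=\sqrt{p/2}\,\mathbf W\mathbf V$. Hence $\mathbf W_S-\mathbf W=\mathbf W\mathbf V\mathbf E^\top$, which has Frobenius norm at most $\varepsilon$.

The singular values of $\mathbf V+\mathbf E$ lie in $[3/4,5/4]$. So $\mathbf K_S\succeq\mathbf I/p$ and the labels are $O(\sqrt p)$. By (3) and (4), the inputs are at most $Q^{\lceil7p/d\rceil}/h$. The word length is therefore $O((p/d)\log Q+\log p)$. It remains to ensure (4).

*Part 2.* Let $\beta$ be the least power of two exceeding $140p^3/\varepsilon$. Sample the flat model, but take the first $7p$ columns of digits from Lemma A.2. By Lemmas A.1 and A.2, the features are within $O(1/p)$ of genuine ones. The key gives (4), since $21p^2\beta^2+1\le\varepsilon\beta^3/(2\pi p)$. Also $\log Q=O(\log(p/\varepsilon))$.

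*Part 1.* Consider the event that every $\boldsymbol y$ has a preimage $\boldsymbol z^*$ under $\mathbf D$ with $\|\boldsymbol z^*\|_1\le21p^2\beta^2$. It depends only on the features and always holds for the keyed sampler. It therefore has probability $1-O(1/p)$ for genuine features. This is true for every admissible $\beta$, and the choice in part 2 proves part 1.

*Part 3.* Let $\beta$ be the least power of two exceeding $140\sqrt{7p}\,2^{7p/2}p^3/\varepsilon$, and work on the event just described. Integer linear algebra gives, in polynomial time, one solution $\boldsymbol z_0$ and a basis of the lattice $\{\boldsymbol z\in\mathbb Z^N:\mathbf D\boldsymbol z\equiv0\}$. The distance from $\boldsymbol z_0$ to this lattice is at most $\|\boldsymbol z^*\|_2$.

Babai's algorithm [2] finds, in polynomial time, a lattice vector whose distance from a given target is at most $2^{N/2}$ times the minimum. Subtracting it from $\boldsymbol z_0$ gives a solution with

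$$\|\boldsymbol z\|_1\le\sqrt{7p}\;2^{7p/2}\cdot21p^2\beta^2.$$

So (4) holds, with $\log Q=O(p+\log(1/\varepsilon))$. □

**Remark A.1 (One-hot labels).** Let $\lambda_S=0$, and let $\sigma_k>0$ be the $k$-th singular value of $\mathbf W$. Run step 2 on $\mathbf V'=\sigma_k\mathbf W^+$ with accuracy $\varepsilon\sigma_k/3$, and take $\mathbf Y_S=\sqrt{2/p}\,\sigma_k\mathbf I_k$. Then $\mathbf W_S=\sigma_k(\mathbf V'+\mathbf E)^+$, and the singular values of $\mathbf V'$ lie in $[\sigma_k,1]$. For matrices of equal rank, $\|\mathbf A^+-\mathbf B^+\|_F\le\sqrt2\,\|\mathbf A^+\|_2\|\mathbf B^+\|_2\|\mathbf A-\mathbf B\|_F$ [29]. This gives $\|\mathbf W_S-\mathbf W\|_F\le\varepsilon$. In the word length, $\varepsilon$ is replaced by $\varepsilon\sigma_k$.

### A.3 Distillation by Linear Algebra

**Proof of Theorem 4.2.** Put $s=\lceil p/d\rceil$, $\tau=1/(p^3\Lambda)$ and $\tau'=\tau p^{-4}$. Let $Q$ be the least power of two with $2\pi L\sqrt p/Q\le\tau'/4$. Then $p^2\le Q\le\mathrm{poly}(p)$.

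The base points are $\boldsymbol g_1,\dots,\boldsymbol g_s$. Let $\theta_{ij}=2\pi(\boldsymbol a_i^\top\boldsymbol g_j+b_i)$, and let $\mathbf J\in\mathbb R^{p\times sd}$ have rows

$$\mathbf J_i=(\sin\theta_{i1}\,\boldsymbol a_i^\top,\dots,\sin\theta_{is}\,\boldsymbol a_i^\top).$$

**1. The matrix $\mathbf J$ is well conditioned.** Work in the flat model, where the rows are independent. Fix $i$ and condition on the other rows. Since $sd\ge p$, some unit vector $\boldsymbol v=(\boldsymbol v_1,\dots,\boldsymbol v_s)$ is orthogonal to all of them. Some block $j_0$ has $\|\boldsymbol v_{j_0}\|_2\ge p^{-1/2}$.

Put $\bar{\boldsymbol a}=h\boldsymbol q_i$. It lies within $h\sqrt d\le\tau$ of a sample from $\rho$, so Lemma A.1 gives

$$\Pr(|\bar{\boldsymbol a}^\top\boldsymbol v_{j_0}|\le\tau)\le4\Lambda\tau\sqrt p=O(p^{-2}).$$

Condition on a value of $\boldsymbol q_i$ for which $G_i$ holds and $|\bar{\boldsymbol a}^\top\boldsymbol v_{j_0}|>\tau$. Define

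$$\Sigma=\sum_{j=1}^s(\bar{\boldsymbol a}^\top\boldsymbol v_j)\sin2\pi(D_{ij}/Q+b_i).$$

By (2) and $\sum_j\|\boldsymbol v_j\|_2\le\sqrt p$,

$$|\mathbf J_i\boldsymbol v-\Sigma|\le\sqrt p\,\big(h\sqrt d+2\pi L/Q\big)\le\tau'/2.$$

Now also condition on $b_i$ and on all digits except $D_{ij_0}$. The event $|\Sigma|\le\tau'$ confines $\sin2\pi(D_{ij_0}/Q+b_i)$ to an interval of length at most $2p^{-4}$. The corresponding phases form at most two arcs, of total length $O(p^{-2})$. So this event has probability $O(p^{-2}+1/Q)=O(p^{-2})$.

A union bound shows that, with probability $1-O(1/p)$, every row is at distance at least $\tau'/2$ from the span of the others. Every unit vector $\boldsymbol y\in\mathbb R^p$ has a coordinate of magnitude at least $p^{-1/2}$, so

$$\|\mathbf J^\top\boldsymbol y\|_2\ge\sigma_*:=\tau'/(2\sqrt p).$$

By Lemma A.1, this bound and $\max_i\|\boldsymbol a_i\|_2\le L$ hold for genuine features with probability $1-O(1/p)$.

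**2. The distilled set.** For each row $\boldsymbol w^\top$ of $\mathbf W$, let $\boldsymbol v=\mathbf J^+\boldsymbol w$. Then $\mathbf J\boldsymbol v=\boldsymbol w$ and $\|\boldsymbol v\|_2\le1/\sigma_*$. Put $\mu=\varepsilon\sigma_*^2/(\pi L^2p)$. Taylor's theorem gives

$$\Big|\frac{\sqrt{p/2}}{2\pi\mu}\sum_{j=1}^s\big[\phi_i(\boldsymbol g_j)-\phi_i(\boldsymbol g_j+\mu\boldsymbol v_j)\big]-w_i\Big|\le\pi\mu\sum_j(\boldsymbol a_i^\top\boldsymbol v_j)^2\le\frac\varepsilon p.$$

Use the $s$ base points and the $s$ displaced points for each of the $k$ rows, with these coefficients. The result is $\varepsilon$-accurate and has size $(k+1)s$.

The coefficients, and hence the labels, are at most $\mathrm{poly}(p)/\varepsilon$. The inputs are at most $Q^{\lceil s/d\rceil-1}/h+1$. This is at most $2^{B_0}$, and it is polynomial when $p\le d^2$. Finally, $\mathbf K_S+\lambda_S\mathbf I\succeq2^{-B_0}\mathbf I$. □

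## B Proofs for the Computational Limits

### B.1 Structured Frequencies

We use Warren's theorem [28] in the form given in [9]: $M\ge D$ real polynomials of degree at most $\Delta$ in $D$ variables realize at most $(8e\Delta M/D)^D$ sign patterns in $\{-,0,+\}^M$. Repeating polynomials when $M<D$, the number of patterns is in all cases at most

$$(8e\Delta M)^D.\tag{5}$$

For positive integers $r,H$, call the frequencies *$(r,H,\nu)$-structured* if there are $\mathbf P\in\mathbb R^{r\times d}$ and $\boldsymbol\omega_1,\dots,\boldsymbol\omega_p\in\mathbb Z^r$ with

$$\|\boldsymbol\omega_i\|_\infty\le H,\qquad\|\boldsymbol a_i-\mathbf P^\top\boldsymbol\omega_i\|_\infty\le\nu.$$

**Lemma B.1.** *Let $\varepsilon\le1/2$ and $m\le p$. Suppose the frequencies are $(r,H,\nu)$-structured with $\nu\le\varepsilon2^{-3B}/(9p^3)$. Consider the models in the unit ball that have an $\varepsilon$-accurate distilled set of word length $B$ and size at most $m$. They can be covered by at most*

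$$(500\,rHp^3/\varepsilon)^{m(k+r)}$$

*balls of radius $3\varepsilon$.*

*Proof.* **1. Reduction to $r$ variables.** For $\boldsymbol\theta\in\mathbb R^r$, let $\psi_i(\boldsymbol\theta)=\sqrt{2/p}\cos2\pi(\boldsymbol\omega_i^\top\boldsymbol\theta+b_i)$. If $\|\boldsymbol x\|_\infty\le2^B$, then

$$\|\phi(\boldsymbol x)-\psi(\mathbf P\boldsymbol x)\|_2\le2\sqrt2\,\pi\,d\nu2^B\le9d\nu2^B.$$

A distilled set of word length $B$ has $\|\boldsymbol\alpha\|_F\le\sqrt{km}\,2^{2B}\le p\,2^{2B}$. Hence

$$\|\mathbf W_S-\boldsymbol\alpha\,\psi(\mathbf P\mathbf X_S)^\top\|_F\le9p^{5/2}2^{3B}\nu\le\varepsilon.$$

So each model in question is within $2\varepsilon$ of a point of norm at most 2 in the set

$$\mathcal S=\Big\{\sum_{j=1}^m\boldsymbol\alpha_j\psi(\boldsymbol\theta_j)^\top:\ \boldsymbol\alpha_j\in\mathbb R^k,\ \boldsymbol\theta_j\in\mathbb R^r\Big\}.$$

**2. A polynomial parametrization.** For $t=\tan\pi\theta$ and an integer $|\omega|\le H$,

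$$(1+t^2)^He^{2\pi\mathrm i\omega\theta}=(1+\mathrm it)^{H+\omega}(1-\mathrm it)^{H-\omega}.$$

Make this substitution in each of the $r$ coordinates. Then $\prod_c(1+t_c^2)^H\,\psi_i(\boldsymbol\theta)$ is a real polynomial of degree at most $2rH$. The positive prefactor does not depend on $i$, so it can be absorbed into $\boldsymbol\alpha_j$. Thus a dense subset of $\mathcal S$ is the image of a polynomial map $F$ of degree at most $3rH$ in $m(k+r)$ variables.

**3. Counting cells.** Compare every entry of $F$ with every multiple of $\varepsilon/p$ in $[-3,3]$. This gives at most $7p^3/\varepsilon$ polynomials. By (5), they have at most $(500\,rHp^3/\varepsilon)^{m(k+r)}$ sign patterns.

Wherever $\|F\|_F<5/2$, the sign pattern confines $F$ to one closed cube of side $\varepsilon/p$, whose diameter is at most $\varepsilon$. The union of these finitely many cubes is closed, so it contains every point of $\mathcal S$ of norm at most 2. The balls of radius $3\varepsilon$ around the centers of the cubes give the cover. □

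### B.2 Random Frequencies Look Structured

**Lemma B.2.** *Let $\ell,Q$ be as in Theorem 5.1, and let $1\le T\le\mathrm{poly}(p)$. There is a distribution of features that polynomial-size circuits distinguish from genuine RFF with advantage $O(1/p)$ at most. Under this distribution, with probability $1-O(1/p)$, the frequencies are $(\ell+dT,\,H,\,Q^{-T})$-structured, where $H=\lceil L/h\rceil+4p^2$.*

*Proof.* For each $c\le d$ and $t\le T$, draw a uniform vector $\boldsymbol v_{c,t}\in\{0,\dots,Q-1\}^\ell$. For each feature $i$, draw an independent secret $\boldsymbol s_i\sim\chi^\ell$ and errors $e_{i,c,t}\sim\chi$. Sample the flat model, but for $t\le T$ use the digits

$$D_{i,(c,t)}=\boldsymbol s_i^\top\boldsymbol v_{c,t}+e_{i,c,t}-Q\,\xi_{i,c,t},$$

where the integer $\xi_{i,c,t}$ brings the value into $\{0,\dots,Q-1\}$.

**Indistinguishability.** Replace these digits by uniform ones, one feature at a time. Two consecutive distributions differ by one LWE challenge with $dT$ samples. Given the challenge vectors $\boldsymbol v_{c,t}$, all other features can be generated efficiently. Since $p\le\mathrm{poly}(\ell)$, the total advantage over the $p$ steps is negligible. The last distribution is the flat model, which is within $1/p$ of the genuine one.

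**Structure.** With probability $1-O(1/p)$, all events $G_i$ hold and all samples of $\chi$ have magnitude at most $\ell$. In that case $|\xi_{i,c,t}|\le\ell^2+\ell+1$. Substitute the digits and collect equal powers of $Q$:

$$\frac{a_{ic}}h=\boldsymbol s_i^\top\Big(\sum_{t=1}^TQ^{-t}\boldsymbol v_{c,t}\Big)+(q_{ic}-\xi_{i,c,1})+\sum_{t=1}^{T-1}(e_{i,c,t}-\xi_{i,c,t+1})\,Q^{-t}+R_{ic}.$$

The remainder $R_{ic}$ consists of $e_{i,c,T}Q^{-T}$ and the digits beyond position $T$. So $h|R_{ic}|\le h(\ell+1)Q^{-T}\le Q^{-T}$.

Let $\boldsymbol\omega_i$ list the following $\ell+dT$ integers:

- the $\ell$ entries of $\boldsymbol s_i$;
- the $d$ integers $q_{ic}-\xi_{i,c,1}$;
- the $d(T-1)$ integers $e_{i,c,t}-\xi_{i,c,t+1}$.

All of them have magnitude at most $H$. Their coefficients in the display do not depend on $i$. Multiplied by $h$, these coefficients form the matrix $\mathbf P$. □

### B.3 The General Lower Bound

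**Proof of Theorem 5.1.** Condition (1) implies $m(k+r)\le kp$. In particular, $m\le p$ and $r\le p^2$.

There is a polynomial-time test on distilled sets of size at most $m$ with two properties. It accepts every $\varepsilon$-accurate set of word length $B$, and it accepts only $2\varepsilon$-accurate sets of word length $B+1$. The test first checks the magnitudes and the least eigenvalue of $\mathbf K_S+\lambda_S\mathbf I$, each with a factor two of slack. It then evaluates $\|\mathbf W_S-\mathbf W\|_F$ to within $\varepsilon/3$, for which polynomially many digits suffice.

Running the source, the distiller and this test gives a polynomial-size circuit acting on the features. It rejects if the source aborts. By Lemma B.2, it suffices to bound its acceptance probability for fixed features that are $(r,H,Q^{-T})$-structured.

The choice of $T$ gives

$$Q^{-T}\le\frac{\varepsilon\,2^{-3B}}{36p^3}=\frac{2\varepsilon\cdot2^{-3(B+1)}}{9p^3}.$$

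So Lemma B.1 applies with accuracy $2\varepsilon$ and word length $B+1$. Choose $C$ so that $500\,rHp^3\le p^C$ for all $r\le p^2$. The circuit can then accept only if $\mathbf W$ lies in one of at most $(p^C/\varepsilon)^{m(k+r)}$ balls of radius $6\varepsilon$.

These balls are determined before the source runs. Since the source is $\kappa$-spread, the acceptance probability is at most

$$(p^C/\varepsilon)^{m(k+r)}(6\kappa\varepsilon)^{kp}\le(12\kappa\varepsilon)^{-kp}(6\kappa\varepsilon)^{kp}=2^{-kp},$$

where the inequality is (1). □

### B.4 The Thresholds

For $\varepsilon=p^{-c}$ and $\kappa\le p^{c_1}$, the ratio of logarithms in (1) is at least $(c-c_1-o(1))/(c+C)$. We take $c$ large enough that this is at least $1-\eta/4$.

**Proof of Corollary 5.1.1.** *Part 1.* Take $\ell=\lceil d^{1-\delta/3}\rceil$ and $\log Q=\lfloor\ell^{1-\delta/3}\rfloor$. For large $p$,

$$\log Q\ge d^{1-2\delta/3}\ge3B+\log(36p^3/\varepsilon).$$

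So $T=1$ and $r=(1+o(1))d$. The right side of (1) is then at least $(1-\eta)kp/(d+k)$. If $B=O(\log p)$, a polynomial $Q$ already gives $T=1$.

*Part 2.* Take $\ell=\lceil p^{1-\delta/3}\rceil$ and $\log Q=\lfloor\ell^{1-\delta/3}\rfloor$, which is at least $p^{1-2\delta/3}$ for large $p$. Then

$$r\le\ell+d+\frac{3dB+O(d\log p)}{p^{1-2\delta/3}}=d+o(p).$$

Since $d+k\le(1-\eta/2)p$, we get $k+r\le(1-\eta/4)p$ for large $p$. So (1) holds with $m=k$. □

**Proof of Proposition 5.1.** With probability at least $1-1/p$, all genuine frequencies have norm at most $L$. Approximate each coordinate by its integer part and its first

$$T=\big\lceil\big(3B+\log(9p^3/\varepsilon)\big)/\log p\big\rceil$$

digits in base $p$. This shows that the frequencies are $(r,H,p^{-T})$-structured, with $H$ as in Lemma B.2 and

$$r=d(T+1)\le\frac{3dB}{\log p}+O(d)\le\frac p2+o(p).$$

Hence $k+r\le3p/4$ for large $p$, and inequality (1) holds for this $r$ with $m=k$. By Lemma B.1, the probability that the source outputs a model having such a distilled set is at most $(p^C/\varepsilon)^{k(k+r)}(3\kappa\varepsilon)^{kp}\le2^{-kp}$. □

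## C Proofs for the Applications

### C.1 Hardness of Minimizing the KIP Loss

**Proof of Corollary 6.1.** The normal equations give $\mathcal L-\mathcal L^*=\|(\mathbf W_S-\mathbf W)\phi(\mathbf X)\|_F^2$. Therefore

$$\sigma_0^2\|\mathbf W_S-\mathbf W\|_F^2\le\mathcal L-\mathcal L^*\le2n\|\mathbf W_S-\mathbf W\|_F^2.$$

Take $\varepsilon$ from Corollary 5.1.1(1), and choose $c'$ with $p^{-c'}\le\sigma_0^2\varepsilon^2$. The left inequality proves part 2.

For part 1, apply Theorem 4.1(1) with accuracy $p^{-c'/2}/\sqrt{2n}$. The resulting word length is $O(d^{1-2\delta}\log p)$, which is at most $B$ for large $p$. □

### C.2 ReLU Features

The use of a triangular wave follows [16, 25], and the lifting of LWE samples to Gaussian vectors follows [13]. We divide by one coordinate because our features have no bias.

**Proof of Theorem 6.2.** Put $\ell=\lfloor p^{\delta/3}\rfloor$ and $\Gamma=\log^2p$. Let $Q$ be the power of two in $[\ell^3,2\ell^3)$. Split $\boldsymbol a_i=(a_{i0},\boldsymbol a_i',\boldsymbol a_i'')$, with $a_{i0}\in\mathbb R$ and $\boldsymbol a_i'\in\mathbb R^\ell$.

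Let $f$ be the 1-periodic triangular wave with $f(0)=0$, maximum $f(1/4)=1$ and minimum $f(3/4)=-1$. It is 4-Lipschitz and satisfies $f(t+1/2)=-f(t)$. Draw $\boldsymbol s\sim\chi^\ell$ and $e_i\sim\chi$, and define

$$\boldsymbol v_i=\lfloor Q\Gamma\boldsymbol a_i'/a_{i0}\rfloor\bmod Q,\qquad y_i=\boldsymbol s^\top\boldsymbol v_i+e_i\bmod Q,\qquad w_i=|a_{i0}|\,f(y_i/Q).$$

In the *null model*, the $y_i$ are instead independent and uniform in $\mathbb Z_Q$.

**1. The two models are indistinguishable.** Except with negligible probability, all $|a_{i0}|\le\log p$. Given such an $a_{i0}$, each coordinate of $\Gamma\boldsymbol a_i'/a_{i0}$ is a centered Gaussian with standard deviation $\varsigma\ge\log p$. Modulo 1, its density is

$$1+2\sum_{j\ge1}e^{-2\pi^2\varsigma^2j^2}\cos2\pi jt.$$

So $\boldsymbol v_i$ is uniform given $a_{i0}$, up to negligible error.

Given an LWE challenge $(\boldsymbol v_i,y_i)_{i\le p}$, draw Gaussian $a_{i0}$ and $\boldsymbol a_i''$. Then resample each coordinate of $\boldsymbol a_i'$ until it produces the prescribed coordinate of $\boldsymbol v_i$. This takes $O(Q)$ expected trials per coordinate. Up to negligible error, LWE samples yield our model and uniform samples yield the null model.

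In the null model, Chebyshev's inequality gives $\|\boldsymbol w\|_2^2=(1/3+o(1))p$ and $\sum_iw_i^4\le4p$ with probability $1-o(1)$. The norm is efficiently computable, so $\|\boldsymbol w\|_2^2\ge p/4$ with probability $1-o(1)$ in both models.

**2. A small distilled set exists.** We may assume that $\boldsymbol s\ne0$ and that all samples of $\chi$ have magnitude at most $\ell$. Put $z_i=\Gamma\boldsymbol s^\top\boldsymbol a_i'/a_{i0}$. Modulo 1, this differs from $y_i/Q$ by at most $(\ell^2+\ell)/Q$. Hence $|f(z_i)-f(y_i/Q)|\le8/\ell$.

Let $\tilde f$ equal $f$ on $[-\ell^2,\ell^2]$ and vanish elsewhere. It is continuous, piecewise linear and compactly supported, with $4\ell^2+2$ knots $t_j$. So

$$\tilde f(z)=\tfrac12\sum_jc_j|z-t_j|,\qquad\sum_jc_j=\sum_jc_jt_j=0,\qquad|c_j|\le8.$$

Take $\boldsymbol x_j=(-t_j,\Gamma\boldsymbol s,\mathbf 0)$, so that $\boldsymbol a_i^\top\boldsymbol x_j=a_{i0}(z_i-t_j)$. Since $\sigma(t)=\frac{1+\gamma}2t+\frac{1-\gamma}2|t|$, the linear terms cancel and

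$$\sum_j\frac{c_j}{1-\gamma}\,\sigma(\boldsymbol a_i^\top\boldsymbol x_j)=|a_{i0}|\,\tilde f(z_i).$$

By positive homogeneity, we can rescale each $\boldsymbol x_j$ to unit norm while keeping the coefficients polynomially bounded. With $\lambda_S=1$, this gives at most $p^\delta$ points of word length $O(\log p)$.

Given $\boldsymbol s$, the variable $z_i$ is Cauchy with scale $\Gamma\|\boldsymbol s\|_2\le\Gamma\ell^{3/2}=o(\ell^2)$. So $\Pr(|z_i|>\ell^2)=o(1)$, and Cauchy–Schwarz gives $\mathbb E\big[a_{i0}^2\mathbf 1\{|z_i|>\ell^2\}\big]=o(1)$. By Markov's inequality, $\|\boldsymbol w_S-\boldsymbol w\|_2^2=o(p)$ with probability $1-o(1)$. This proves part 1.

**3. No small distilled set can be found.** Work in the null model. Condition on the features and on the magnitudes $|w_i|$, with $\|\boldsymbol w\|_2^2\ge p/4$ and $\sum_iw_i^4\le4p$. The signs of the nonzero $w_i$ are then independent and fair.

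Fix a pattern $\boldsymbol\pi\in\{-,0,+\}^p$. Every $\boldsymbol w_S$ with this sign pattern satisfies

$$\|\boldsymbol w_S-\boldsymbol w\|_2^2\ge\sum_{i:\ \pi_i\ne\operatorname{sign}w_i}w_i^2.$$

The right side has mean at least $\|\boldsymbol w\|_2^2/2$. By Hoeffding's inequality, it is at most $\|\boldsymbol w\|_2^2/3$ with probability at most $e^{-p/1152}$.

For $m\le p$ points, (5) shows that the linear forms $\boldsymbol a_i^\top\boldsymbol x_j$ have at most $(8epm)^{md}$ sign patterns. On each of them, the entries of $\boldsymbol w_S$ are quadratic polynomials in the $m(d+1)$ variables $(\alpha_j,\boldsymbol x_j)$. Applying (5) again, $\boldsymbol w_S$ has at most $e^{O(md\log p)}$ sign patterns in total.

If $m\le c_2p/(d\log p)$ with $c_2$ small, a union bound shows that, with probability $1-o(1)$, no distilled set achieves $\|\boldsymbol w_S-\boldsymbol w\|_2^2\le\|\boldsymbol w\|_2^2/3$ in the null model.

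As in Appendix B.3, an efficient test accepts squared relative error at most $1/4$ and rejects squared relative error above $1/3$. A distiller that succeeded in our model with probability bounded away from zero would therefore distinguish it from the null model. This contradicts step 1 and proves part 2. □
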